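# What a Single Trajectory Reveals about Self-Similarity: An Exact Test and the Optimal Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-based tests of self-similarity are meant to be nonparametric, but they are calibrated under fractional Brownian motion. We determine what can be achieved when the null hypothesis is self-similarity itself, with no assumption on tails or memory. We construct a $p$-value that is valid at every sample size. It tends to zero for every mixing non-self-similar process that has a non-vanishing self-similar scaling limit. We then find the optimal asymptotic power against any $\sigma$-compact class of ergodic alternatives with densities. Each single alternative can be detected, but no test detects all of them, even if its level is only required to hold pointwise and asymptotically. Testing the value of the exponent is harder. Among level-$\alpha$ tests that do not depend on the unit of measurement, the optimal asymptotic power for testing $H$ against $H'$ is exactly $\min\{1,\alpha\max(1,H'/H)\}$.

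**Keywords:** Hurst exponent; Self-similar processes; Nonparametric testing; Ergodic decomposition

## 1 Introduction

Self-similar processes with stationary increments arise as the scaling limits of partial sums of stationary sequences [11]. The Gaussian example is fractional Brownian motion (fBm) [13], whose Hurst exponent $H$ is used in finance to measure the persistence of prices and the roughness of volatility. Before interpreting an exponent, one would like to test whether the observed trajectory is self-similar at all.

For Gaussian data, Bardet [4] gave such a test. Bianchi [5] proposed comparing the distributions of rescaled increments through a Kolmogorov–Smirnov (KS) distance, and Angelini and Bianchi [2] addressed the dependence between the compared samples. Angelini [1] used a Grünwald–Letnikov filter to restore the $\sqrt n$ rate under long memory. The reason given in [1] for comparing distributions is to reach non-Gaussian processes, including those without moments. The critical values, however, come from the Gaussian model.

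Outside that model there is no common rate of convergence on which to base a calibration. General results show that nonparametric testing can be impossible for means [3], long-memory parameters [17] and ergodic processes [16]. Criteria for testability of ergodic processes were given by Nobel [14] and, for finite alphabets, by Ryabko [18]. These results do not settle the present question. The usual impossibility arguments alter a process at scales beyond the sample, whereas a self-similar process cannot be altered at one scale without being altered at all of them.

We answer three questions.

- **Is there a valid test?** Theorem 3.2 gives an explicit $p$-value, valid in finite samples for every self-similar process. It is consistent against the non-self-similar members of the standard time series models.
- **Which alternatives can be detected?** Theorem 4.3 gives an exact formula for the optimal power. The only obstruction is that the alternatives may occur as ergodic components of a self-similar process. The obstruction persists when the null is restricted to mixing processes with bounded increments. Theorem 4.5 shows that pointwise asymptotic calibration does not yield a universally consistent test either.
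- **Can the exponent be tested?** Theorem 4.6 gives the optimal power of unit-free tests. They have no power beyond their level against rougher processes, and gain only the factor $H'/H$ against smoother ones.

The identity behind the test is a form of Kac's lemma [9], used to produce an e-value in the sense of [20]. The use of ergodic decompositions follows Ryabko [18], and the diagonal argument of Theorem 4.5 is in the spirit of [16]. Self-similar processes built from affine-invariant point processes go back to O'Brien and Vervaat [15]. Renewal theory is used to remove log-periodicity from random fractals in [8]. To our knowledge, the four theorems above are new, as is the imitation result on which the power bounds rest (Proposition 4.1).

Section 2 states the problem, Section 3 constructs the test, and Section 4 determines the optimal power. Section 5 discusses financial implications and Section 6 concludes. The constructions of self-similar processes are in the appendices.

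## 2 Preliminaries and problem statement

**Definition 2.1.** A process $(X_t)_{t\in\mathbb R}$ with $X_0=0$ is *$H$-sssi*, where $H>0$, if
$$X_{a\cdot}\overset d=a^HX\quad(a>0),\qquad X_{b+\cdot}-X_b\overset d=X\quad(b\in\mathbb R).$$
It is *regular* if its increments are mixing and $|X_t-X_s|\le A|t-s|^H$ for all $s,t$, with a non-random Hölder constant $A$. We denote the two classes by $\mathcal S_H$ and $\mathcal R_H$.

We write $B^H$ for an fBm independent of everything else. A process indexed by $\mathbb Z$ is called self-similar if it is, in law, the restriction of an $H$-sssi process for some $H>0$. The next two lemmas are known in substance; see [19] and [6], respectively.

**Lemma 2.2.** *If $(X_t)_{t\in\mathbb Z}$ has stationary increments and $X_{a\cdot}\overset d=a^HX$ for all $a\in\mathbb N$, then it is the restriction of an $H$-sssi process.*

*Proof.* The laws of $(q^{-H}X_{qt})_{t\in\mathbb Z/q}$, $q\in\mathbb N$, are consistent. They define a process on $\mathbb Q$ that has both invariances for rational $a,b$. Since $|X_t-X_s|\overset d=|t-s|^H|X_1|$, it extends to $\mathbb R$ by continuity in probability. ∎

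For $X\in\mathcal S_H$, define unitary operators on $L^2(\sigma(X))$ by
$$U_bf(X)=f(X_{b+\cdot}-X_b),\qquad D_af(X)=f(a^{-H}X_{a\cdot}).$$
Both groups are strongly continuous, because $X$ is continuous in probability.

**Lemma 2.3.** *Every spectral measure $\mu_f$ of $(U_b)$ is absolutely continuous on $\mathbb R\setminus\{0\}$. Hence a function fixed by one $U_b$, $b\neq0$, is fixed by all of them, and ergodicity of $(U_b)$ implies mixing.*

*Proof.* Since $U_bD_a=D_aU_{b/a}$, we have $\mu_{D_af}(N)=\mu_f(aN)$. If $N\not\ni0$ is Lebesgue null, Fubini's theorem shows that this vanishes for almost every $a$. It is continuous in $a$, so it vanishes at $a=1$. Thus the only possible atom is at $0$, and the last claim follows from the Riemann–Lebesgue lemma. ∎

### 2.1 Problem statement and the log-periodic obstruction

We observe $X_1,\dots,X_n$, where $X_0=0$ and $X$ has stationary increments. A *test* is a Borel map $\varphi_n:\mathbb R^n\to[0,1]$ giving the probability of rejection. It has *level $\alpha$* on a class if $\mathbb E\varphi_n\le\alpha$ for every member of the class. It is *unit-free* if $\varphi_n(cx)=\varphi_n(x)$ for all $c>0$. A process *has densities* if $(X_1,\dots,X_n)$ has a Lebesgue density for every $n$.

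The basic difficulty comes from semi-selfsimilar processes [12]. Let $O$ be a stationary Ornstein–Uhlenbeck process, and put $F_t=\int_t^{t+1}\chi(O_s)\,ds$. We take either $\chi(x)=x$ (the Gaussian case) or $\chi(x)=\sin x$ (the bounded case). With independent copies $F^{(k)}$, $H\in(0,1)$ and $\lambda>1$, set
$$Y^u_t=\sum_{k\in\mathbb Z}\lambda^{H(k+u)}\Big(F^{(k)}_{t\lambda^{-k-u}}-F^{(k)}_0\Big).\tag{1}$$

**Proposition 2.4.** *For sufficiently large $\lambda$ the following hold.*

1. *Each $Y^u$ has stationary mixing increments, and its law is continuous in $u$. In the bounded case it is $H$-Hölder with a non-random constant independent of $u$.*
2. *If $U$ is an independent uniform variable on $[0,1]$, then $Y^U$ is $H$-sssi.*
3. *If $S\in\mathcal S_H$ is independent with finite variance and $\varepsilon>0$, then $(S_t+\varepsilon Y^u_t)_{t\in\mathbb Z}$ is not self-similar for any $u$.*

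*Proof.* The function $v(t)=\mathbb E(F_t-F_0)^2$ is at most $C\min(1,t^2)$, so (1) converges in $L^2$. The increments of $Y^u$ are a factor of a product of mixing flows. In the bounded case, sum the bound $|F_t-F_s|\le2\min(1,|t-s|)$ over $k$. The law of $Y^u$ is $1$-periodic in $u$, and $a^{-H}Y^u_{a\cdot}\overset d=Y^{u-\log_\lambda a}$. This proves the first two claims.

For the third, the variance at time $t$ is $t^{2H}\big(c+\varepsilon^2\psi(\log_\lambda t-u)\big)$, where
$$\psi(x)=\sum_k\lambda^{-2H(x-k)}v(\lambda^{x-k})$$
is continuous and $1$-periodic. We have $\psi(0)\ge v(1)>0$, while $\psi(1/2)\to0$ as $\lambda\to\infty$. So $\psi$ is not constant for large $\lambda$. The numbers $\log_\lambda t$, $t\in\mathbb N$, are dense modulo one, so the variance is not a multiple of a power of $t$. ∎

A mixture of alternatives can therefore belong to the null. This mixture is not ergodic, and one might hope to exclude it on that ground. Section 4 shows that doing so changes nothing.

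## 3 An exact test of self-similarity

Under the null, a unit-free statistic computed at the scales $1,2,4,\dots$ forms a stationary sequence. The first term of a stationary sequence in a compact space is rarely far from all later terms. The test quantifies this observation.

For $x\in\mathbb R^p$ put $[x]=x/|x|$, with $[0]=0$. Fix continuous functions $g_j$, $j\ge1$, from the closed unit ball of $\mathbb R^{p_j}$ to $[0,1]$. Choose them so that, for each $p$, those with $p_j=p$ are dense among such functions. Equip $\Theta=[0,1]^{\mathbb N}$ with the metric $d(y,z)=\sum_j2^{-j}|y_j-z_j|$ and the product Lebesgue measure $\nu$. Define
$$\theta(X)=\big(\mathbb Eg_j([X_1,\dots,X_{p_j}])\big)_{j\ge1},\qquad\theta_k=\theta(X_{2^k\cdot}).$$
Call $X$ *transient* if $\inf_{k\ge1}d(\theta_k,\theta_0)>0$. Its increments are *totally ergodic* if every power of the shift is ergodic, which holds under mixing.

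**Definition 3.1.** For $n\ge16$ let $m=\lfloor\sqrt n\rfloor$ and $K=\lfloor\log_2(n/2m)\rfloor$. For $0\le k\le K$, let $T_k\in\Theta$ have $j$th coordinate
$$\frac1m\sum_{i=0}^{m-1}g_j\big([X_{2^k(i+1)}-X_{2^ki},\dots,X_{2^k(i+p_j)}-X_{2^ki}]\big)$$
if $p_j\le m$, and $0$ otherwise. Put
$$E_n=\sum_{k=1}^K\int_\Theta\Big(\min_{1\le i\le k}d(z,T_i)-d(z,T_0)\Big)_+\nu(dz),\qquad \mathsf p_n=\min(1,1/E_n).$$

**Theorem 3.2 (Exact test).** *If $X$ is self-similar, then $\mathbb P(\mathsf p_n\le\alpha)\le\alpha$ for every $n\geq16$ and $\alpha\in(0,1)$. If $X$ is transient and has totally ergodic increments, then $\mathsf p_n\to0$ almost surely.*

*Proof.* Let $V(i,k)=\int\min_{i\le l\le k}d(z,T_l)\,\nu(dz)\in[0,1]$. The $k$th summand of $E_n$ equals $V(1,k)-V(0,k)$.

The vector $(T_1,\dots,T_k)$ is the vector $(T_0,\dots,T_{k-1})$ computed from $X_{2\cdot}$. Under the null, $X_{2\cdot}\overset d=2^HX$ and the statistics are unit-free. Hence $\mathbb EV(1,k)=\mathbb EV(0,k-1)$, and
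$$\mathbb EE_n=\mathbb EV(0,0)-\mathbb EV(0,K)\le1.$$
Markov's inequality gives the first claim.

For the second, let $5r=\inf_{k\ge1}d(\theta_k,\theta_0)$. Suppose that $d(T_k,\theta_k)\le r/2$ for all $k\le K'$, where $K'\le K$. On the ball $B(\theta_0,r)$, each of the first $K'$ integrands is then at least $2r$. Thus
$$E_n\ge2r\,\nu(B(\theta_0,r))\,K'.\tag{2}$$
By the ergodic theorem, $T_k\to\theta_k$ almost surely for each fixed $k$. So (2) holds eventually for every fixed $K'$. Since $\nu$ has full support, $E_n\to\infty$. ∎

**Proposition 3.3.** *Let $X$ have totally ergodic increments. Suppose that, for some constants $b_k>0$, the processes $(X_{2^kt}/b_k)_{t\in\mathbb N}$ converge in law to an $H$-sssi process $Y$ with $Y_1\ne0$ almost surely. Then $X$ is either transient or self-similar.*

*Proof.* We have $\theta_k\to\theta(Y)$. If $X$ is not transient, then either $\theta_0=\theta(Y)$ or $\theta_0=\theta_k$ for some $k\ge1$. Since $\theta(X)$ determines $\theta(X_{a\cdot})$, the second case gives $\theta_0=\theta_{jk}$ for all $j$. In both cases $\theta(X)=\theta(Y)$. Hence $X_1\ne0$ almost surely and $X/|X_1|\overset d=Y/|Y_1|$ on $\mathbb N$.

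Consider the positively homogeneous functional
$$A(x)=\inf\Big\{r>0:\liminf_n\tfrac1n\#\{1\le i\le n:|x_i-x_{i-1}|\le r\}\ge\tfrac12\Big\}.$$
By total ergodicity, $A(X_{a\cdot})$ is a constant $c_a\in(0,\infty)$, the lower median of $|X_a|$. It follows that $0<A(Y)<\infty$ and $A(Y_{a\cdot})=(c_a/c_1)A(Y)$ almost surely. Also $A(Y_{a\cdot})\overset d=a^HA(Y)$, so $c_a=a^Hc_1$. Finally,
$$X_{a\cdot}/c_a\overset d=Y_{a\cdot}/A(Y_{a\cdot})\overset d=Y/A(Y)\overset d=X/c_1,$$
and Lemma 2.2 applies. ∎

**Remark 3.4.** Proposition 3.3 covers partial sums of Gaussian ARMA and ARFIMA sequences attracted to fBm, finite sums of independent fBms, and random walks attracted to strictly stable processes. It also covers nonzero square-integrable martingales with stationary mixing increments, such as GARCH and stochastic volatility models. No rate of convergence is needed.

The evidence grows slowly, but its order cannot be improved in general.

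**Proposition 3.5.** *Let $0<H_1<H_2<1$, and let $\mathbb E_c$ refer to $B^{H_1}+cB^{H_2}$. For each $c\in[1,2]$ we have $\mathsf p_n=O_P(1/\log n)$. Conversely, for every $H\in(0,1)$ there is $C$ such that each unit-free test of level $\alpha$ on $\mathcal R_H$ satisfies*
$$\int_1^2\mathbb E_c\varphi_n\,dc\le C(\alpha\log n+1/n).$$
*Hence no valid unit-free $p$-value is $o_P(1/\log n)$ for all $c\in[1,2]$.*

*Proof.* See Appendix B. ∎

## 4 Optimal power

### 4.1 Imitation by regular processes

Regular processes can imitate any self-similar process on a finite sample. Up to a random amplitude, they can even imitate one with a different exponent.

**Proposition 4.1 (Imitation).** *Let $H,H'\in(0,1)$ and $X\in\mathcal S_{H'}$. Let $\mu$ be an absolutely continuous measure on $\mathbb R^n$ with $\mu\le\operatorname{Law}(X_1,\dots,X_n)$. Let $\varphi_n$ have level $\alpha$ on $\mathcal R_H$. If $H'=H$, or if $\varphi_n$ is unit-free, then*
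$$\int\varphi_n\,d\mu\le\alpha\max(1,H'/H).$$

**Proposition 4.2.** *Let $H\in(0,1)$, and let $Y\in\mathcal S_H$ have a non-random Hölder constant $A$. There are processes in $\mathcal R_H$, with Hölder constants at most $C_HA$, that converge in law to $Y$ on $\mathbb N$.*

*Proof of both propositions.* See Appendices A and B. ∎

### 4.2 The power formula

Fix a compact set $\mathbb H\subset(0,1)$, which may be a single point. Write $\mathcal S=\bigcup_{H\in\mathbb H}\mathcal S_H$ and $\mathcal R=\bigcup_{H\in\mathbb H}\mathcal R_H$. We identify an observed process with the law of its increment sequence and use the weak topology. Every such law has an ergodic decomposition $P=\int Q\,\pi_P(dQ)$. Define the *capacity* of a Borel class $\mathcal A$ of ergodic laws by
$$\operatorname{cap}(\mathcal A)=\sup_{P\in\mathcal S}\pi_P(\mathcal A).$$

**Theorem 4.3 (Optimal power).** *Let $\mathcal A$ be a $\sigma$-compact class of ergodic laws with densities, and let $\alpha\in(0,1)$. Then*
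$$\max_{(\varphi_n)}\ \inf_{Q\in\mathcal A}\ \liminf_{n\to\infty}\mathbb E_Q\varphi_n=\min\Big\{1,\frac{\alpha}{\operatorname{cap}(\mathcal A)}\Big\},\tag{3}$$
*where the maximum is over sequences of tests of level $\alpha$ on $\mathcal S$, and $\alpha/0=\infty$. The value is the same if the level is required only on $\mathcal R$. In particular, consistent tests exist at every level if and only if $\operatorname{cap}(\mathcal A)=0$.*

*Proof. Upper bound.* Let $\varphi_n$ have level $\alpha$ on $\mathcal R$, and let $P\in\mathcal S$. Apply Proposition 4.1, with $H'=H$, to the $n$-dimensional marginal of $\int_{\mathcal A}Q\,\pi_P(dQ)$. This gives
$$\int_{\mathcal A}\mathbb E_Q\varphi_n\,\pi_P(dQ)\le\alpha\qquad\text{for every }n.\tag{4}$$
Fatou's lemma and a supremum over $P$ yield the upper bound.

*Attainment.* This part does not use densities. Let $\varrho$ metrize the compact space of probability measures on $[-\infty,\infty]^{\mathbb Z}$. Extend the $n$ observed increments periodically, and let $L_n$ be the uniform law on the $n$ shifts of this sequence. For compact $\mathcal K\subset\mathcal A$, put
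$$A_n(\delta)=\{\varrho(L_n,\mathcal K)\le\delta\}.$$

We first show that $L_n\to Q$ in $Q$-probability, uniformly over $Q\in\mathcal K$. Let $f$ be a continuous function of finitely many coordinates. Let $u_n(Q)$ be the $L^1(Q)$ distance between its $n$th ergodic average and its mean. The functions $u_{2^k}$ are continuous and decrease to zero on $\mathcal K$, so Dini's theorem applies. Since $u_n\le u_{2^k}+2^{k+1}\|f\|_\infty/n$, we get $u_n\to0$ uniformly. Periodization changes the averages by $O(1/n)$. Therefore
$$\inf_{Q\in\mathcal K}Q(A_n(\delta))\to1\qquad(\delta>0).\tag{5}$$

Next we prove
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal S}P(A_n(\delta))\le\operatorname{cap}(\mathcal K).\tag{6}$$
Suppose that $P_k\in\mathcal S_{H_k}$, $n_k\to\infty$, $\delta_k\to0$ and $P_k(A_{n_k}(\delta_k))\to c>0$. Pass to a subsequence along which the following limits exist:

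- $H_k\to H\in\mathbb H$;
- the array $(X_t-X_s)$, indexed by integers $s<t$, converges in law to an array $\Delta$ with entries in $[-\infty,\infty]$;
- the law of $L_{n_k}$ converges to a measure $\Lambda$.

Then $\Lambda(\mathcal K)\ge c$, and the barycentre of $\Lambda$ is the law $\bar P$ of $(\Delta(i-1,i))_i$. The array $\Delta$ is shift invariant in law, and $\Delta(a\cdot,a\cdot)\overset d=a^H\Delta$ for $a\in\mathbb N$. Moreover, $\Delta(r,t)=\Delta(r,s)+\Delta(s,t)$ whenever both summands are finite.

Let $\Omega_a$ be the event that $\Delta(a(i-1),ai)$ is finite for all $i$. Additivity gives $\Omega_1\subset\Omega_a$, and scaling shows that the two events have equal probability. Hence they coincide almost surely. Their probability is at least $c$. Conditionally on $\Omega_1$, the array therefore consists of the increments of a process satisfying the hypotheses of Lemma 2.2. Its law $P$ belongs to $\mathcal S_H$, and
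$$P\ge\bar P|_{\mathbb R^{\mathbb Z}}\ge\int_{\mathcal K}Q\,\Lambda(dQ).$$
Evaluate this inequality on the set of sequences whose empirical laws converge to a member of $\mathcal K$. We obtain $\pi_P(\mathcal K)\ge c$, which proves (6).

Now choose compact sets $\mathcal K_j\uparrow\mathcal A$. By (5) and (6), there are increasing integers $n_j$ and events $A_n^j$ such that, for $n\ge n_j$,
$$\sup_{P\in\mathcal S}P(A_n^j)\le\operatorname{cap}(\mathcal A)+1/j,\qquad\inf_{Q\in\mathcal K_j}Q(A_n^j)\ge1-1/j.$$
For $n_j\le n<n_{j+1}$, reject on $A_n^j$ with probability $\min\{1,\alpha/(\operatorname{cap}(\mathcal A)+1/j)\}$. These tests attain (3). ∎

**Corollary 4.4.**

1. *Every countable class of ergodic laws outside $\mathcal S$ can be detected consistently at every level.*
2. *There is a compact family of non-self-similar Gaussian processes with mixing increments against which every test of level $\alpha$ on $\mathcal R$ has minimal power at most $\alpha$, for every $n$.*

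*Proof.* For the second claim, take $\{B^H+Y^u:u\in[0,1]\}$ in the Gaussian case of (1), with $H\in\mathbb H$. Apply (4) to the law of $B^H+Y^U$.

For the first, it suffices to show that $\pi_P(\{Q\})>0$ with $P\in\mathcal S_H$ forces $Q\in\mathcal S_H$. For $a\in\mathbb N$, let $R_a$ be the map on laws induced by $X\mapsto a^{-H}X_{a\cdot}$. Under $P$, let $Q_s$ be the limiting empirical law of the increments of $(s^{-H}X_{st})_{t\in\mathbb Z}$. By Lemma 2.3, every $Q_s$ is a conditional law given the same $\sigma$-field, namely that of the shift-invariant events. Hence $Q_{as}=R_aQ_s$ almost surely.

Let $A_s=\{Q_s=Q\}$. Then $\mathbb P(A_1)>0$ and $\mathbf 1_{A_s}=D_s\mathbf 1_{A_1}$. By strong continuity, $A_1\cap A_{(a+1)/a}$ has positive probability for all large $a$. On this event $R_{a+1}Q=Q_{a+1}=R_aQ$. So $R_aQ$ equals a fixed law $Q'$ for all large $a$, and $R_bQ'=Q'$ for every $b$.

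By Poincaré recurrence, $A_1\cap A_{2^k}$ has positive probability for infinitely many $k$. For such large $k$ we get $Q=R_{2^k}Q=Q'$. Lemma 2.2 completes the proof. ∎

### 4.3 Pointwise asymptotic level

Subsampling and self-normalization usually promise only that $\limsup_n\mathbb E_P\varphi_n\le\alpha$ for each fixed null process. Even this weaker requirement is incompatible with universal consistency.

**Theorem 4.5.** *Let $H\in(0,1)$ and $\varepsilon>0$. Suppose that $\mathbb E\varphi_n\to1$ for every non-self-similar process $B^H+V$, where $V$ has stationary mixing increments and $H$-Hölder constant at most $\varepsilon$. Then there is $W\in\mathcal R_H$, with Hölder constant at most $\varepsilon$, such that*
$$\limsup_{n\to\infty}\mathbb E\varphi_n(B^H+W)=1.$$

The process $B^H+W$ is $H$-sssi, with mixing increments and Gaussian tails.

*Proof.* Use the bounded case of (1). Let $C_0$ bound the Hölder constants of all $Y^u$ and of the approximations to $Y^U$ given by Proposition 4.2. We choose independent $W^j\in\mathcal R_H$ and numbers $0<\varepsilon_j\le2^{-j}\varepsilon/C_0$ recursively. Write $S_j=B^H+\sum_{i\le j}\varepsilon_iW^i$.

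Suppose that $S_{j-1}$ and $\varepsilon_j$ have been chosen. By Proposition 2.4, each $S_{j-1}+\varepsilon_jY^u$ is one of the stated alternatives. Dominated convergence gives $n_j>n_{j-1}$ with
$$\mathbb E\varphi_{n_j}(S_{j-1}+\varepsilon_jY^U)>1-1/j.$$
The map $v\mapsto\mathbb E\varphi_{n_j}(B^H+v)$ is bounded and Lipschitz on $\mathbb R^{n_j}$, say with constant $\Lambda_j$ for the maximum norm. Proposition 4.2 therefore provides $W^j$ with $\mathbb E\varphi_{n_j}(S_j)>1-2/j$. Require all later $\varepsilon_i$ to be so small that
$$\Lambda_jC_0n_j^H\sum_{i>j}\varepsilon_i\le1/j.$$

The sum $W=\sum_j\varepsilon_jW^j$ is $H$-sssi with Hölder constant at most $\varepsilon$. Its increments are a factor of a product of mixing flows, so $W$ is regular. Finally, $\mathbb E\varphi_{n_j}(B^H+W)>1-3/j$. ∎

### 4.4 Testing the Hurst exponent

**Theorem 4.6.** *Let $H,H'\in(0,1)$, and let $X\in\mathcal S_{H'}$ have densities. Put*
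$$\beta=\min\{1,\alpha\max(1,H'/H)\}.$$
*For every $n$, each unit-free test of level $\alpha$ on $\mathcal R_H$ has power at most $\beta$ against $X$. There are unit-free tests of level $\alpha$ on all of $\mathcal S_H$ whose power against $X$ tends to $\beta$.*

The upper bound is Proposition 4.1. Attainment requires a growth inequality that uses no moments.

For a law $\mu$ on $\mathbb R$ and $0<\varepsilon<1/2$, set
$$a_\varepsilon=\inf\{y:\mu(-\infty,y]\ge\varepsilon\},\qquad b_\varepsilon=\sup\{y:\mu[y,\infty)\ge\varepsilon\},\qquad w_\varepsilon=b_\varepsilon-a_\varepsilon.$$
Each of the half-lines $(-\infty,a_\varepsilon]$ and $[b_\varepsilon,\infty)$ has mass at least $\varepsilon$. The complement of $[a_\varepsilon,b_\varepsilon]$ has mass at most $2\varepsilon$. We write $w_\varepsilon(J)$ when $\mu$ is the normalized occupation measure, over the time interval $J$, of a measurable version of the process.

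**Lemma 4.7.** *Consider any $H$-sssi process. Let $q\ge2$ be an integer and $0<2\varepsilon<\eta<1/2$. Let $J=[I,I+1]$, where $I$ is independent and uniform on $\{0,\dots,q-1\}$. For every $h>0$,*
$$\mathbb P\big(w_\eta([0,q])>q^hw_\varepsilon(J)\big)\le\frac{H}{h(1-2\varepsilon/\eta)}.$$

*Proof.* Let $J_k$ be the $q$-adic interval of length $q^{-k}$ containing an independent uniform point of $[0,1]$. For $y\in\mathbb R$ and $k\ge0$, put
$$C_k(y)=\{w_\varepsilon(J_{k+1})<e^y<w_\eta(J_k)\}.$$

Fix the path, and suppose that $C_k(y)$ occurs. Outside a subset of $J_{k+1}$ of relative measure at most $2\varepsilon$, the path lies in an interval of length less than $e^y$. If $C_l(y)$ also occurs for some $l>k$, this exceptional subset has relative measure at least $\eta$ in $J_l$. Given $J_{k+1}$, Doob's maximal inequality bounds the probability of this by $2\varepsilon/\eta$. The number of occurrences is thus dominated by a geometric variable, and
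$$\sum_{k\ge0}\mathbb P(C_k(y))\le(1-2\varepsilon/\eta)^{-1}.$$

Let $p(y)=\mathbb P\big(w_\varepsilon(J)<e^y<w_\eta([0,q])\big)$. The two invariances give $\mathbb P(C_k(y))=p(y+(k+1)H\log q)$. Integrate the last display over $y\in[y_0,y_0+H\log q]$ and let $y_0\to-\infty$. This gives
$$\int p(y)\,dy\le\frac{H\log q}{1-2\varepsilon/\eta}.$$
The integral is the expected length of $\{y:w_\varepsilon(J)<e^y<w_\eta([0,q])\}$. On the event in the statement this length exceeds $h\log q$, so Markov's inequality applies. ∎

*Proof of attainment in Theorem 4.6.* If $H'\le H$, take $\varphi_n\equiv\alpha$. Otherwise fix $h\in(H,H')$ and an integer $m$, and let $q=\lfloor n/m\rfloor$. Let $V$ be the value of $w_{1/4}$ for the empirical law of $X_0,\dots,X_{mq-1}$. With $I$ as in Lemma 4.7, let $r$ be the range of the block $X_{Im},\dots,X_{Im+m-1}$. Consider the unit-free randomized event
$$A=\{V>q^hr\}.$$

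*Under the alternative.* The law of $r$ does not depend on $q$. Take $h'\in(h,H')$. If $V\le q^{h'}$, then at least a quarter of the pairs $(i,j)$ satisfy $|X_i-X_j|\le q^{h'}$. The expected proportion of such pairs tends to zero, by self-similarity and $X_1\ne0$. Hence $\mathbb P(A)\to1$.

*Under the null.* Take $\varepsilon,\eta$ as in Lemma 4.7, put $\delta=\varepsilon/4$, and assume $m\ge1/\delta$. Let $u$ be uniform on $[0,\delta]$ and $s$ uniform on $[(1-2\delta)/m,(1-\delta)/m]$, independent of each other and of the rest. The probability of $A$ is unchanged if the process is sampled at the times
$$\tau_j=I+u+s(j-Im),\qquad0\le j<mq.$$
These times lie in $[0,q]$, and those of the selected block lie in $J$.

After averaging over $u$, the empirical measure of the times has density at most $(\delta/s+1)/(\delta mq)\le3/q$. The expected fraction of observations outside the interval $[a_\eta,b_\eta]$ associated with $[0,q]$ is therefore at most $6\eta$. If $V>w_\eta([0,q])$, this fraction is at least $1/4$. Thus
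$$\mathbb P\big(V>w_\eta([0,q])\big)\le24\eta.\tag{7}$$

Next let $f$ be the indicator of a subset of $[0,1]$ of measure at least $\varepsilon$, and put
$$e(u,s)=\frac1m\sum_{j=0}^{m-1}f(u+js)-\frac1{ms}\int_u^{u+ms}f.$$
The subtracted average is at least $\varepsilon/2$. As a function of $u\in\mathbb R$, the error $e$ has Fourier transform $\hat f(\xi)k(\xi s)$, where
$$k(x)=\frac{e^{imx}-1}{m}\Big(\frac1{e^{ix}-1}-\frac1{ix}\Big).$$
We have $|k(x)|\le C/m$ for $|x|\le\pi$. Elsewhere, $|k(x)|\le C\min\{1,(m\operatorname{dist}(x,2\pi\mathbb Z))^{-1}\}$. If the range of $\xi s$ leaves $[-\pi,\pi]$, it has length at least $\pi\delta$. It follows that $\sup_\xi\mathbb E|k(\xi s)|^2\le C/(\delta m)$.

By Plancherel's theorem, $\mathbb Ee(u,s)^2\le C/(\delta^2m)$. So the points $u+js$ all miss the subset with probability at most $C/(\varepsilon^4m)$. Given the path and $I$, apply this to the two subsets of $J$ on which $X\le a_\varepsilon$ and $X\ge b_\varepsilon$. We obtain
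$$\mathbb P\big(r<w_\varepsilon(J)\big)\le C/(\varepsilon^4m).\tag{8}$$

Lemma 4.7, (7) and (8) give, uniformly over $\mathcal S_H$,
$$\mathbb P(A)\le\gamma:=\frac H{h(1-2\varepsilon/\eta)}+24\eta+\frac C{\varepsilon^4m}.$$
Reject on $A$ with probability $\min(1,\alpha/\gamma)$. This test has level $\alpha$ and limiting power $\min(1,\alpha/\gamma)$. Choosing $h,\eta,\varepsilon,m$ in this order makes $\gamma$ arbitrarily close to $H/H'$. A diagonal sequence attains $\beta$. ∎

**Remark 4.8.** Unit-freeness is essential here. When $H'\neq H$, Corollary 4.4 shows that a test which uses the amplitude can detect a fixed ergodic $X$. The test of Theorem 3.2 is itself unit-free. Unit-free tests can thus consistently detect failures of self-similarity, but at small levels they cannot consistently detect a wrong exponent.

## 5 Financial implications

The KS criterion of [1], with or without the filter, is unit-free. So is the resulting estimator of $H$. Theorem 4.6 therefore applies to both empirical questions studied there, when the null is taken to be $\mathcal R_{1/2}$.

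**Rough volatility.** The estimates in [1] lie roughly between $0.05$ and $0.15$. Against fBm with any such exponent, a unit-free test of level $5\%$ has power at most $5\%$, at every sample size. Equivalently, a unit-free test with power $90\%$ has size at least $90\%$ on $\mathcal R_{1/2}$.

**Market efficiency.** The largest estimate for log-prices in [1] is about $0.574$. Against the corresponding fBm, the power at level $5\%$ is at most $5.74\%$.

These bounds do not contradict inference within the fBm model. They show that the significance of its conclusions depends on assumptions beyond self-similarity, mixing and finite moments. They do not apply to tests of the martingale hypothesis, which is a different null.

The test of Section 3 is a theoretical benchmark. Since $E_n\le K\le\frac12\log_2n$, it cannot reject at the $5\%$ level with the sample sizes of daily data.

## 6 Conclusion

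Self-similarity can be tested from one trajectory, with finite-sample validity and without assumptions on tails or memory. For $\sigma$-compact classes of ergodic alternatives with densities, the optimal power is determined by the mass that a self-similar process can give to the class in its ergodic decomposition. Log-periodic families rule out a universally consistent test, and unit-free tests of the exponent obey a sharp power bound.

Requiring mixing or bounded increments under the null does not improve these bounds. Stronger conclusions need a smaller null, defined for example by a parametric model or by a known bound on the dependence.

## A Construction of regular self-similar processes

Fix $H\in(0,1)$ and an integer $M\ge3$. Let $G$ be a random function on $\mathbb R$ that vanishes outside $(0,1)$ and has a non-random Lipschitz bound. Let $N$ be uniform on $\{M,M+1\}$.

The *standard subdivision* of an interval cuts it into $N$ equal parts and repeats this independently in each part. All the resulting intervals, including the first, are called *tiles*. Along the chain of tiles containing an independent uniform point, the numbers of parts are independent copies of $N$, and each part is selected uniformly.

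We extend this to the whole line. Let $(y_j)_{j\in\mathbb Z}$ be a stationary renewal process with spacing law $\log N$, indexed so that $y_{-1}<0\le y_0$. Given this process, choose independent digits $d_j$, uniform on $\{0,\dots,e^{y_j-y_{j-1}}-1\}$. Set
$$x_j=\sum_{i\le j}d_ie^{y_{i-1}-y_j},\qquad I_j=e^{y_j}[-x_j,1-x_j].$$
Each $x_j$ is uniform on $[0,1]$ and independent of $(y_i)$. The interval $I_{j-1}$ is one of the equal parts of $I_j$. Give the other parts independent standard subdivisions, and let $\mathcal T$ be the family of all tiles, including the $I_j$.

Write $\ell=|I_0|$. The density of $\log\ell$ at $y\ge0$ is $\mathbb P(\log N>y)/\mathbb E\log N$. In particular,
$$\log\ell\ \text{ has density at least }\ 1/\log(M+1)\ \text{ on }[0,\log M].\tag{9}$$

Attach an independent copy $G_I$ of $G$ to each tile $I$, and let $a_I$ be its left endpoint. Define
$$W_t=\sum_{I\in\mathcal T}|I|^H\Big[G_I\Big(\frac{t-a_I}{|I|}\Big)-G_I\Big(\frac{-a_I}{|I|}\Big)\Big].\tag{10}$$

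**Lemma A.1.** *The process $W$ belongs to $\mathcal R_H$.*

*Proof.* Constants in this proof may depend on $M$ and $G$.

*Hölder bound.* Only tiles containing $s$ or $t$ contribute to $W_t-W_s$. Each contributes at most $C\min(|I|^H,|t-s||I|^{H-1})$. Lengths change geometrically along the two chains, so the sum is at most $C|t-s|^H$. Similarly, tiles longer than $L$ contribute at most $C|t-s|L^{H-1}$ in total.

*Invariance.* Dilating $\mathcal T$ translates the stationary renewal process. Hence $W$ is $H$-self-similar.

Let $J_L$ be the largest $I_j$ of length at most $L$, so that $|J_L|>L/(M+1)$. By the renewal property, given $|J_L|$, the tiles in $J_L$ form a standard subdivision and the origin is an independent uniform point of $J_L$. Translation by $b$ changes the law of this family by at most $|b|(M+1)/L$ in total variation. As $L\to\infty$, the part of (10) coming from this family converges to $W$. Hence $W$ has stationary increments.

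*Ergodicity.* Let $f$ be a bounded Lipschitz function of finitely many values of a path, and put $f_t=f(W_{t+\cdot}-W_t)$. Define $f_t^J$ in the same way, using only the tiles inside a tile $J$. For a standard subdivision of an interval $J$ of length $x$, set
$$h(x)=\mathbb E\,\frac1x\int_Jf_t^J\,dt.$$
Rescaling $J$ to the unit interval shows that $h$ is bounded and continuous.

Let $\Pi_L$ be the partition of $\mathbb R$ into maximal tiles of length at most $L$. For $J\in\Pi_L$, the bound on long tiles, together with a boundary error of order one, gives
$$\Big|\int_J(f_t-f_t^J)\,dt\Big|\le CL^{H-1}|J|.\tag{11}$$
The same estimates give
$$|\mathbb Ef_0-\mathbb Eh(|J_L|)|\le CL^{H-1},\qquad|h(x)-\mathbb Eh(x')|\le CL^{H-1}\quad(x>L).$$
Here $x'$ is the length of the first tile of length at most $L$ that contains a uniform point of an interval of length $x$.

The law of $\log N$ is non-arithmetic, since $M$ and $M+1$ are coprime. For a non-arithmetic spacing law with finite mean, the overshoot over a distant level converges in law to the stationary overshoot [7, Chapter XI]. Thus $x'$ converges in law to $|J_L|$ as $x\to\infty$. Letting first $x$ and then $L$ tend to infinity, we obtain $h(x)\to\mathbb Ef_0$.

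Given $\Pi_L$, the variables $\int_Jf_t^J\,dt$ are independent, are bounded by $CL$, and have means $|J|h(|J|)$. The law of large numbers and (11) yield
$$\limsup_{T\to\infty}\mathbb E\Big|\frac1T\int_0^Tf_t\,dt-\mathbb Ef_0\Big|\le CL^{H-1}+\sup_{x>L/(M+1)}|h(x)-\mathbb Ef_0|.$$
The right side tends to zero as $L\to\infty$. Such functions $f$ are dense in $L^1$, so the shift flow is ergodic. By Lemma 2.3 it is mixing. ∎

## B Proofs of the imitation results

**Proof of Proposition 4.2.** Let $G$ be the piecewise linear interpolation of $Y_x-xY_1$ on the grid $\{i/M:0\le i\le M\}$. Then
$$|G(x)-G(y)|\le CA\min\{1,|x-y|^H,M^{1-H}|x-y|\}.$$
A tile of length $L$ contributes to an increment over a time span $\delta$ at most
$$CA\,\delta^H\min\{(L/\delta)^H,\,1,\,(L/M\delta)^{H-1}\}.$$
In each chain, at most two lengths lie in $[\delta,M\delta]$, and the remaining terms form geometric series. Thus $W$ has Hölder constant at most $C_HA$, independently of $M$.

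When $[0,n]\subset I_0$, the same bounds show that, for $0\le t\le n$,
$$W_t=\ell^H(Y_{x_0+t/\ell}-Y_{x_0})+O\big((\ell/M)^H+n\ell^{H-1}\big).$$
Here $Y$ is the copy attached to $I_0$, so the main term has the law of $Y$. As $M\to\infty$, (9) gives $\ell\to\infty$ and $\ell/M\to0$ in probability. In particular $\mathbb P([0,n]\subset I_0)\to1$, and the claim follows. ∎

The other two proofs use a staircase in place of linear interpolation. Let $Z$ be a process on $[0,1]$, and let $1\le b\le M$. For $0<i<M$, let $z_i$ be $Z_{i/M}$ truncated to $[-b,b]$, and put $z_0=z_M=0$. Let $G=z_i$ on $[i/M,(i+1)/M-M^{-2}]$, and interpolate linearly across the gaps. Then $|G|\le b$ and $\operatorname{Lip}(G)\le2bM^2$.

**Lemma B.1.** *There is $C=C(H)$ with the following property. On a $\mathcal T$-measurable event whose conditional probability given $\ell$ is at least $1-Cn(1/\ell+1/M)$, we have, for $t=0,\dots,n$,*
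$$W_t=\ell^H(z_{i(t)}-z_{i(0)})+\zeta_t,\qquad|\zeta_t|\le C\big(b(\ell/M)^H+nM^{-2}\big).$$
*The vector $z$ is independent of $(\mathcal T,\zeta)$. The indices $0<i(t)<M$ are determined by $\mathcal T$, and $t'=\ell(i(t)-i(0))/M$ satisfies $|t'-t|\le\ell/M$.*

*Proof.* Let $z$ be the vector attached to $I_0$, let $\zeta$ be the contribution of all other tiles, and put $i(t)=\lfloor M(x_0+t/\ell)\rfloor$. Let $j_0=\lceil5/(1-H)\rceil$. We impose two conditions.

- The $n+1$ points $x_0+t/\ell$ lie in $[1/M,1)$ and avoid the gaps. This fails with probability at most $n/\ell+(n+2)/M$.
- For $1\le j\le j_0$, the interval $[x_j,x_j+n/|I_j|]$ lies in one flat step. Since $|I_j|\ge M\ell$, this fails with probability at most $j_0(1/M+n/\ell)$.

Under these conditions, the tiles $I_1,\dots,I_{j_0}$ contribute nothing. The larger tiles contribute at most $\sum_{j>j_0}2nM^{3-j(1-H)}\le CnM^{-2}$. The tiles strictly inside $I_0$ contribute at most $2b\sum_{j\ge1}(\ell M^{-j})^H$. No other tile contributes. ∎

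**Proof of Proposition 4.1.** Put $\kappa=\min(1,H/H')$. Fix $\varepsilon>0$ and $0<\delta<\kappa/2$. Use the staircase with $Z=X+\varepsilon B^{H'}$ and $b=\log M$, and let $M\to\infty$ with $n$ fixed. The following limits are uniform for $M^\delta\le\ell\le M^{\kappa-\delta}$.

The event of Lemma B.1 has conditional probability tending to one. Truncation affects one of the values $z_{i(t)}$ with probability at most $(n+1)\mathbb P(|Z_1|>b)\to0$. We have $t'\to t$, and
$$\ell^{H'-H}|\zeta_t|\le C\big(b\,\ell^{H'}M^{-H}+n/M\big)\to0.$$
Given $(\mathcal T,\zeta)$, the vector $\ell^{H'-H}(W_t)_{1\le t\le n}$ therefore has, up to a vanishing error in total variation, the law of
$$\big(X_{t'}+\varepsilon B^{H'}_{t'}+\ell^{H'-H}\zeta_t\big)_{1\le t\le n}.$$

The Gaussian vector is independent of the other terms, and its covariance converges to a nonsingular limit. The other terms converge in probability to $(X_t)$. Hence the displayed law converges in total variation to that of $(Z_1,\dots,Z_n)$.

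By hypothesis, the factor $\ell^{H'-H}$ does not affect $\varphi_n$. Lemma A.1 and (9) now give
$$\alpha\ge\liminf_{M\to\infty}\mathbb E\varphi_n(W)\ge(\kappa-2\delta)\,\mathbb E\varphi_n(X+\varepsilon B^{H'}).$$
Let $\mu_\varepsilon$ be the convolution of $\mu$ with the law of $\varepsilon(B^{H'}_1,\dots,B^{H'}_n)$. Letting $\delta\to0$ yields $\int\varphi_n\,d\mu_\varepsilon\le\alpha/\kappa$. Since $\mu$ is absolutely continuous, $\mu_\varepsilon\to\mu$ in total variation as $\varepsilon\to0$. ∎

**Proof of Proposition 3.5.** The process $B^{H_1}+cB^{H_2}$ has scaling limit $B^{H_2}$, and its variance is not a multiple of a power of $t$. It is transient by Proposition 3.3.

At every scale, the correlations of its increments are a convex combination of those of two fractional Gaussian noises. They are thus $O(l^{2H_2-2})$ at lag $l$, uniformly in the scale. The correlation matrices of blocks of any fixed length are uniformly nonsingular.

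For jointly Gaussian vectors, the maximal correlation over all square-integrable functions equals the maximal correlation over linear functions [10]. Hence each fixed coordinate of $T_k$ has variance $O(m^{-a})$ for some $a>0$, uniformly in $k$. Chebyshev's inequality and a union bound give $\max_{k\le K}d(T_k,\theta_k)\to0$ in probability. Now (2), with $K'=K$, proves the first claim.

For the converse, put $\ell_0=n^2$ and use the staircase with
$$Z_x=\ell_0^{-H}(B^{H_1}+2B^{H_2})_{\ell_0x},\qquad b=n^3,\qquad M=n^D,$$
where $D$ is a large integer. Restrict $\ell$ to $[\ell_0,2^{1/(H_2-H_1)}\ell_0]$, so that $c=2(\ell_0/\ell)^{H_2-H_1}$ runs through $[1,2]$. Choose $D$ so that, for large $n$,
$$b(\ell/M)^H\le n^{-2},\qquad(\ell/M)^{H_1}\le n^{-5}.$$

The exceptional event of Lemma B.1 and the truncation both have conditional probability $O(1/n)$. Without truncation, the main term has the law of $(B^{H_1}_{t'}+cB^{H_2}_{t'})_t$, multiplied by a factor bounded away from $0$ and $\infty$. Replacing $t'$ by $t$ changes its covariance matrix by $O(n^{-3})$ in Hilbert–Schmidt norm. The shift $\zeta$ has Euclidean norm $O(n^{-3/2})$.

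The spectral density of fractional Gaussian noise is at least a constant times $|1-e^{i\xi}|^2$. Thus the covariance of $(B^{H_1}_t)_{1\le t\le n}$ dominates a multiple of that of $(\eta_t-\eta_0)_{1\le t\le n}$, where the $\eta_t$ are independent standard normals. In particular it dominates a fixed multiple of the identity.

Pinsker's inequality for Gaussian laws now shows that, given $\ell$, the law of $(W_1,\dots,W_n)$ is within $O(1/n)$ in total variation of that of a positive multiple of $B^{H_1}+cB^{H_2}$. By (9) and unit-freeness,
$$\alpha\ge\mathbb E\varphi_n(W)\ge\frac1{C\log n}\Big(\int_1^2\mathbb E_c\varphi_n\,dc-\frac Cn\Big).$$
This is the stated inequality. The final assertion follows by taking $\alpha=\varepsilon/\log n$ with $\varepsilon$ small. ∎
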